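\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Social welfare in one-sided matchings:\\ The optimal constants for truthful mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much social welfare can be guaranteed when $n$ items are matched to $n$ agents without payments. Filos-Ratsikas, Frederiksen and Zhang showed that random priority guarantees a $\Theta(n^{-1/2})$ fraction of the optimum, and that truthful mechanisms and ordinal mechanisms can improve on it by at most a constant factor. We determine this factor for truthful mechanisms as $n\to\infty$. A single truthful-in-expectation mechanism has approximation ratio $(4-o(1))/\sqrt n$ for unit-range valuations and $(2-o(1))/\sqrt n$ for unit-sum valuations, and both constants are optimal. The ratio of random priority is $(\sqrt2+o(1))/\sqrt n$ in both cases. For unit-range valuations we also find the exact optimal ratio of ordinal mechanisms for every $n\ge3$. Random priority misses it for all sufficiently large $n$, which answers a question of the same authors.
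\end{abstract}

\section{Introduction}

We study one-sided matching, in which each of $n$ agents must receive one of $n$ items and no money changes hands. Agents have private cardinal values for the items, normalized in one of two ways. A \emph{unit-range} valuation has maximum $1$ and minimum $0$. A \emph{unit-sum} valuation is nonnegative and has total $1$. The \emph{approximation ratio} of a mechanism is the fraction of the optimal social welfare that it guarantees in expectation on every input.

The standard mechanism is \emph{random priority}, which lets the agents choose items one after another in a random order. It is \emph{truthful}, by which we always mean truthful in expectation. It is also \emph{ordinal}: it uses only the agents' rankings. The main theorem of Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ} says that its ratio is $\Theta(n^{-1/2})$ under both normalizations, and that every truthful mechanism and every ordinal mechanism has ratio $O(n^{-1/2})$.

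This leaves open whether a designer who needs truthfulness gains anything, in a large market, from asking for values instead of rankings. We show that the gain is a factor of $2\sqrt2$ for unit-range valuations and $\sqrt2$ for unit-sum valuations.

\begin{theorem}\label{thm:main}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] There is a truthful mechanism with approximation ratio $(4-o(1))/\sqrt n$ for unit-range valuations and $(2-o(1))/\sqrt n$ for unit-sum valuations.
\item[(b)] No truthful mechanism has ratio above $(4+o(1))/\sqrt n$ for unit-range valuations, or above $(2+o(1))/\sqrt n$ for unit-sum valuations.
\item[(c)] Under both normalizations, the ratio of random priority is $(\sqrt2+o(1))/\sqrt n$. No mechanism that is both truthful and ordinal has a larger leading constant.
\end{enumerate}
\end{theorem}

Our second theorem concerns ordinal mechanisms that need not be truthful. For unit-range valuations, random priority is exactly optimal among them when $n=3$, and \cite{FFZ} ends by asking whether this holds for every $n$. It does not. Define
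\[
\rho_n=\min_{k\in\{1,\dots,n\}}\Big(\frac1k+\frac{k-1}{2n}\Big)=\frac{\sqrt2+o(1)}{\sqrt n}.
\]

\begin{theorem}\label{thm:ord}
\begin{enumerate}
\item[(a)] For unit-range valuations and every $n\ge3$, the best ratio of an ordinal mechanism is $\rho_n$, and probabilistic serial attains it. As $n\to\infty$, the ratio of random priority is $\rho_n-(1+o(1))/(\sqrt2\,n^{3/2})$.
\item[(b)] For unit-sum valuations and sufficiently large $n$, the best ratio of an ordinal mechanism lies between $1.42/\sqrt n$ and $(\sqrt{7/2}+o(1))/\sqrt n$.
\end{enumerate}
\end{theorem}

We do not determine the constant in Theorem~\ref{thm:ord}(b). The bounds do place it strictly above that of random priority and strictly below that of the best truthful mechanism. The coefficients of $1/\sqrt n$ are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & unit-range & unit-sum\\
\hline
random priority & $\sqrt2$ & $\sqrt2$\\
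best truthful and ordinal & $\sqrt2$ & $\sqrt2$\\
best ordinal & $\sqrt2$ & between $1.42$ and $1.871$\\
best truthful & $4$ & $2$\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion and related work}

For unit-range valuations, the explicit bounds of \cite{FFZ} place the optimal truthful constant between $1/20$ and $16$. Independently, Adamczyk, Sankowski and Zhang~\cite{ASZ} proved the guarantee $1/\sqrt{en}$ for random priority, which is the best earlier constant that we know of. A truthful mechanism that beats all ordinal ones was given in \cite{FFZ} for three agents with unit-range valuations. It offers the first agent one of the responsive lotteries of Feige and Tennenholtz~\cite{FT}. Christodoulou et al.~\cite{CFFGZZ} showed that the best price of anarchy for unit-sum valuations is $\Theta(\sqrt n)$. Abebe, Cole, Gkatzelis and Hartline~\cite{ACGH} designed a truthful cardinal mechanism for a different benchmark, the Nash bargaining solution.

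Our main contribution is the mechanism of Theorem~\ref{thm:main}(a). Under random priority, an early agent removes a whole item even when its preference for that item is very slight. Our mechanism instead lets each agent exchange the uniform lottery for a small share of one item, at a price that grows exponentially with the excess demand for it. A potential function keeps every item from being oversold, whatever the reports. The prices are reset after short blocks of agents, so that they say little about which agent will face them.

Several ingredients have precedents. Markets for probability shares are due to Hylland and Zeckhauser~\cite{HZ}, whose mechanism is not truthful. Our prices adapt Hanson's logarithmic market scoring rule~\cite{Han}, and exponential prices are a standard way to respect capacities online~\cite{AAP}. Hashimoto~\cite{Has} and Nguyen, Teytelboym and Vardi~\cite{NTV} use sequential choice to reconcile incentives with competitive allocation in large markets. Our setting has one copy of each item and a worst-case welfare objective. The quantity $2/\sqrt n$ also appears, without incentive constraints, in the price of proportional fairness~\cite{BFT}.

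Our upper bounds for truthful mechanisms sharpen the deviation argument of \cite{FFZ}. The unit-sum upper bound with constant $2$ can also be extracted from an instance in \cite{CFFGZZ}. Our upper bounds for ordinal mechanisms refine the corresponding profiles of \cite{FFZ}. The guarantees for random priority and for probabilistic serial~\cite{BM} start from observations of Bhalgat, Chakrabarty and Khanna~\cite{BCK}; those for probabilistic serial were also used in \cite{CFFGZZ}. To our knowledge, the profile that separates random priority from $\rho_n$ is new.

\section{Preliminaries}

Agents and items are both numbered $1,\dots,n$. Agent $i$ has a valuation $u_i$, which is either unit-range or unit-sum and which extends linearly to lotteries over items. We write $|u_i|=\sum_j u_i(j)$ and $t^+=\max\{t,0\}$. A mechanism $J$ maps each profile $\mathbf u=(u_1,\dots,u_n)$ to a random perfect matching. By the Birkhoff--von Neumann theorem, it is enough to specify the doubly stochastic matrix whose rows are the agents' lotteries. The mechanism is truthful if no agent can raise its expected value by changing its own report, whatever the others report. It is ordinal if its output distribution depends only on the rankings.

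For a fixed profile, $\mu$ denotes an optimal matching, $v_i=u_i(\mu_i)\in[0,1]$, and $w^*=\sum_iv_i$. We write $W(J)$ for the expected sum of the agents' values under $J$ with truthful reports. The approximation ratio is $ar(J)=\inf_{\mathbf u}W(J)/w^*$.

As in \cite{FFZ}, valuations are injective. In upper bounds for ordinal mechanisms we nevertheless use valuations with ties, each accompanied by a compatible strict ranking. Such a valuation is a limit of injective normalized valuations with that ranking, and the output does not change along the sequence.

\begin{lemma}[\cite{FFZ}]\label{lem:anon}
In proving an upper bound for truthful mechanisms, ordinal mechanisms, or mechanisms that are both, we may assume that agents with the same report receive the same lottery. For ordinal mechanisms, this applies to agents with the same ranking.
\end{lemma}

\begin{proof}
Relabel the agents uniformly at random before running the mechanism. This preserves truthfulness and ordinality, and it does not lower the ratio. \done
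\end{proof}

We will often have two lower bounds on an agent's utility: a small one that always holds, and one that is proportional to $v_i$. The next lemma lets us use both at once.

\begin{lemma}\label{lem:acc}
Let $a,\lambda>0$ and $b,v\ge0$. If $g\ge\max\{b,av\}$, then
\[
g-\lambda v\ \ge\ b\,(1-\lambda/a)-v\,(\lambda-a)^+ .
\]
\end{lemma}

\begin{proof}
If $a\ge\lambda$, then $g\ge(1-\lambda/a)b+(\lambda/a)av$. If $a<\lambda$, use $g\ge av$ and $b(1-\lambda/a)\le0$. \done
\end{proof}

In \emph{probabilistic serial} (PS), each agent consumes its best unexhausted item at unit speed during the time interval $[0,1]$. The consumed amounts form its lottery. The next two lemmas are variants of observations in \cite{BCK}.

\begin{lemma}\label{lem:ps}
Number the items in the order in which PS exhausts them. The utility of agent $i$ under PS is at least $|u_i|/n$. For every $j$, it is also at least $\frac1n\max_l u_i(l)+\frac{j-1}{n}u_i(j)$.
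\end{lemma}

\begin{proof}
Before time $j/n$, fewer than $j$ items are exhausted. So until then the agent consumes items that are at least as good as its $j$th choice, and at least as good as item $j$. Summing over the intervals of length $1/n$ gives both bounds. \done
\end{proof}

For random priority (RP), let $\tau_i$ be the round in which $\mu_i$ is taken. The numbers $\tau_1,\dots,\tau_n$ form a permutation of $1,\dots,n$. The \emph{run without $i$} uses the same order with agent $i$ deleted, and all $n$ items.

\begin{lemma}\label{lem:rp}
Let $S_t$ and $S'_t$ be the sets of items taken in the first $t$ rounds of the full run and of the run without $i$. If $i$ has position $s$, then $S'_t=S_t$ for $t<s$, and $S'_{t-1}\subset S_t$ for $t\ge s$. Moreover, the probability $\alpha_i$ that $\mu_i$ is available at $i$'s turn satisfies $\alpha_i\ge\EE[\tau_i]/(n+1)$.
\end{lemma}

\begin{proof}
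The claims about the sets are clear for $t\le s$. Suppose that $S'_{t-1}\subset S_t$ for some $t\ge s$, and consider the item that the agent in position $t+1$ chooses in the run without $i$. Either this item lies in $S_t$, or it is available in the full run and is chosen there too. Hence $S'_t\subset S_{t+1}$.

Let $T$ be the round in which $\mu_i$ is taken in the run without $i$, with $T=n$ if it is never taken. The position $s$ is uniform and independent of $T$, so $\alpha_i=\Pr[s\le T]=\EE[T]/n$. We have $\tau_i=T$ if $s>T$, and $\tau_i\le T+1$ otherwise. Thus $\EE[\tau_i]\le\EE[T]+\alpha_i=(n+1)\alpha_i$. \done
\end{proof}

\section{Unit-range valuation functions}

We first describe the mechanism, which is the same for both normalizations. Put
\[
\eps=n^{-1/6}(\ln n)^{1/3},\qquad \gamma=\eps\sqrt n,\qquad h=\lceil6\eps n\rceil .
\]
We assume that $n$ is large enough that $\eps\le1/10$ and $\gamma\ge4$; for other $n$, run RP. Let $\bar x$ be the uniform lottery, and let $\mathbf 1_j$ be the lottery that gives item $j$ with certainty.

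A \emph{state} is a vector $q\in\mathbb R^n$ with $\sum_jq_j=0$. It records the excess demand for each item. Given a state, define
\[
w_j=e^{\gamma(q_j-1/n)^+},\qquad p_j=\frac{w_j}{\sum_lw_l},\qquad a_j=\frac1{np_j+\gamma},\qquad \phi_j=\frac{(1/n-q_j)^+}{\sum_l(1/n-q_l)^+}.
\]
The last denominator is at least $1$, so $\phi$ is a lottery with $\phi_j\le(1/n-q_j)^+$. We think of $p_j$ as the price of item $j$ and of $a_j\le1$ as the share on offer. The \emph{menu} of $q$ consists of $\bar x$ and the $n$ lotteries $a_j\mathbf 1_j+(1-a_j)\phi$.

\medskip
\noindent\textbf{Mechanism (Random market, RM).}
\begin{enumerate}
\item Order the agents uniformly at random. The first $n-h$ agents are \emph{active} and the others are \emph{passive}. Cut the active positions into consecutive blocks of size $\lfloor\eps n\rfloor$, the last one possibly shorter.
\item Start each block in the state $q=0$. Each agent of the block in turn receives a lottery $x$ that maximizes its reported value over the current menu. The state then becomes $q+x-\bar x$.
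\item Divide what remains of each item equally among the passive agents.
\end{enumerate}

\begin{lemma}\label{lem:feas}
On every profile and for every order, RM produces a doubly stochastic matrix. Moreover, RM is truthful.
\end{lemma}

\begin{proof}
We claim that $\Phi(q)=\sum_le^{\gamma q_l}$ never exceeds $n^3$. It equals $n$ at the start of a block, and the choice $\bar x$ does not change it. Suppose that $\Phi(q)\le n^3$ and that an agent chooses $a_j\mathbf 1_j+(1-a_j)\phi$. By the bound on $\phi$, the new state $q'$ has $q'_l\le(q_l-1/n)^+$ for $l\ne j$, and $q'_j\le(q_j-1/n)^++a_j$. Hence
\[
\Phi(q')\le\Big(\sum_lw_l\Big)\big(1+p_j(e^{\gamma a_j}-1)\big).
\]
Let $s=\gamma/n\le1$ and $z=s/p_j$. Then $\gamma a_j=z/(1+z)\le\ln(1+z)$, so the second factor is at most $1+s$. The first factor is at most $e^{-s}\Phi(q)+n$. Since $1-(1+s)e^{-s}=\int_0^ste^{-t}\,dt\ge s^2/6$, we obtain
\[
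\Phi(q')\le(1-s^2/6)\,n^3+2n=n^3-n\gamma^2/6+2n\le n^3 .
\]

It follows that each block ends with $q_j\le3\ln n/\gamma=3\eps^2$ for all $j$. There are at most $2/\eps$ blocks. So the active agents together receive at most $(n-h)/n+6\eps\le1$ of each item. The remainder has total mass $h$, and each passive agent gets mass $1$.

For truthfulness, fix the order. An active agent gets its preferred lottery from a menu that its report does not affect. The report of a passive agent is not used. \done
\end{proof}

The next lemma reduces the analysis of the welfare to an inequality about a single menu.

\begin{lemma}\label{lem:menu}
Fix a profile, let $c\in\{2,4\}$, and put $\lambda=(1-7\eps)c/\sqrt n$.
\begin{enumerate}
\item[(a)] In every state, $(\lambda-a_j)^+\le(1-7\eps)\,c^2p_j/4$ for all $j$.
\item[(b)] Suppose that for every state there is $b\ge0$ such that each agent values some menu entry at $b$ or more, and
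\begin{equation}\label{eq:cond}
(1-6\eps)\,nb\ \ge\ \sum_j(\lambda-a_j)^+ .
\end{equation}
Then $W(RM)\ge(1-h/n)\,\lambda w^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\lambda\gamma\le4\eps$ and $\lambda\le4/\sqrt n\le\eps$.

(a) Suppose that $a_j<\lambda$. Then $np_j=(1-\gamma a_j)/a_j\ge(1-4\eps)/a_j$. By the AM--GM inequality,
\[
\lambda-a_j\le\frac{\lambda^2}{4a_j}\le\frac{\lambda^2np_j}{4(1-4\eps)}\le(1-7\eps)\frac{c^2p_j}4 .
\]

(b) Fix an active position, and condition on the sequence of agents that precede it \emph{in its own block}. This determines the state. The agent in the position is uniform over the set $A$ of all agents outside that sequence, and $|A|\ge(1-\eps)n$.

Let $g_i$ be the value of agent $i$ for its best menu entry. Then $g_i\ge\max\{b,a_{\mu_i}v_i\}$. The items $\mu_i$ are distinct, and $\sum_j\lambda/a_j=\lambda n(1+\gamma)\le5\eps n$. Lemma~\ref{lem:acc} therefore gives
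\[
\sum_{i\in A}(g_i-\lambda v_i)\ \ge\ (1-6\eps)\,nb-\sum_j(\lambda-a_j)^+\ \ge\ 0 .
\]
So the conditional expected utility at this position is at least $\lambda$ times the average of $v_i$ over $A$. Since $A$ is a uniformly random set of its size, this average has expectation $w^*/n$. Now sum over the $n-h$ active positions. \done
\end{proof}

For unit-range valuations, Theorems~\ref{thm:main} and~\ref{thm:ord} follow from the remaining lemmas of this section.

\begin{lemma}\label{lem:four}
For unit-range valuations, $ar(RM)\ge(4-O(\eps))/\sqrt n$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:menu} with $c=4$. Fix a state, and let $p^*$ be the largest price. Each agent has an item of value $1$, so we may take $b=\min_ja_j$. Then $nb=1/(p^*+\gamma/n)$. Bound the term of one most expensive item by $\lambda$, and the other terms by Lemma~\ref{lem:menu}(a). This gives
\[
\sum_j(\lambda-a_j)^+\le4(1-7\eps)\big(1-p^*+1/\sqrt n\big).
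\]
By the AM--GM inequality and $\gamma/n+1/\sqrt n\le\eps/3$,
\[
4\big(p^*+\gamma/n\big)\big(1-p^*+1/\sqrt n\big)\le\big(1+\gamma/n+1/\sqrt n\big)^2\le1+\eps .
\]
Since $(1-7\eps)(1+\eps)\le1-6\eps$, condition~\eqref{eq:cond} holds. \done
\end{proof}

We state the matching upper bound in a form that also covers the next section.

\begin{lemma}\label{lem:upper}
Let $J$ be truthful, under either normalization. Let $S$ be a set of $k$ items with $1\le k<n$, and let $f$ and $f_j$ ($j\in S$) be valuations with $f_j(j)>0$. Suppose that all $f_j$ equal $f$, or that $J$ is ordinal and all these valuations share a ranking. Then
\begin{equation}\label{eq:upper}
ar(J)\le\frac1k\bigg(|f|+\frac1{n-k}\sum_{j\in S}\frac{|f_j|}{f_j(j)}\bigg).
\end{equation}
This remains true if $f$ and the $f_j$ have ties. In particular, $ar(J)\le(4+o(1))/\sqrt n$ for unit-range valuations.
\end{lemma}

\begin{proof}
Give $n-k$ agents the valuation $f$. For each $j\in S$, add a \emph{specialist} whose valuation is within $\eta$ of $\mathbf 1_j$ in every coordinate. Let $P_j$ be the probability that this specialist gets item $j$.

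If the specialist's valuation were $f_j$ instead, then by Lemma~\ref{lem:anon} it would get the same lottery as the first $n-k$ agents. Its utility would then be at most $|f_j|/(n-k)$. It could still report the specialist's valuation, so truthfulness gives $P_jf_j(j)\le|f_j|/(n-k)$.

The first $n-k$ agents contribute at most $|f|$ to the welfare, and specialist $j$ contributes at most $P_j+\eta$. Also $w^*\ge k(1-\eta)$. Letting $\eta\to0$ proves \eqref{eq:upper}. Its right side is continuous in the valuations, so ties are allowed.

For the last claim, take $k=\lceil\sqrt n\rceil$. Let $f=f_j$ equal $1/k$ on $S$, $1$ on one other item, and $0$ elsewhere. The bound becomes $2/k+2k/(n-k)$. \done
\end{proof}

We now turn to ordinal mechanisms.

\begin{lemma}\label{lem:rho}
For unit-range valuations and $n\ge3$, we have $ar(PS)\ge\rho_n$, and $ar(J)\le\rho_n$ for every ordinal $J$.
\end{lemma}

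\begin{proof}
Number the items as in Lemma~\ref{lem:ps}, and the agents so that $\mu_j=j$. Since $0\le v_j\le1$ and the coefficients below increase with $j$,
\[
W(PS)-\rho_nw^*\ge1+\sum_jv_j\Big(\frac{j-1}n-\rho_n\Big)\ge\min_{0\le k\le n}\Big(1+\frac{k(k-1)}{2n}-k\rho_n\Big)\ge0 .
\]

The minimum that defines $\rho_n$ is attained at the least $k$ with $k(k+1)\ge2n$. This $k$ is less than $n$ when $n\ge3$. Let all agents rank the items in the order $1,\dots,n$. Agent $i\le k$ has value $1$ for items $1,\dots,i$, every other agent has value $1$ for item $1$, and all other values are $0$. Then $w^*=k$. By Lemma~\ref{lem:anon} all agents get the uniform lottery, so the welfare is $1+k(k-1)/(2n)=k\rho_n$. \done
\end{proof}

\begin{lemma}\label{lem:rplow}
For unit-range valuations, $ar(RP)\ge\rho_n-(1+o(1))/(\sqrt2\,n^{3/2})$.
\end{lemma}

\begin{proof}
Agent $i$ gets value $1$ when it comes first, and at least $v_i$ whenever $\mu_i$ is available at its turn. So its utility is at least $1/n+(\alpha_i-1/n)v_i$. By Lemma~\ref{lem:rp}, for every $\lambda$,
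\[
W(RP)-\lambda w^*\ge1+\EE\sum_iv_i\Big(\frac{\tau_i}{n+1}-\frac1n-\lambda\Big)\ge\min_{0\le k\le n}\Big(1+\frac{k(k+1)}{2(n+1)}-\frac kn-\lambda k\Big).
\]
Hence $ar(RP)$ is at least the minimum over $k\in\{1,\dots,n\}$ of
\[
\frac1k+\frac{k+1}{2(n+1)}-\frac1n=\Big(\frac1k+\frac{k-1}{2n}\Big)-\frac{k+1}{2n(n+1)} .
\]
The minimizer is $k=\sqrt{2n}+O(1)$, and the term in parentheses is at least $\rho_n$. \done
\end{proof}

The loss in Lemma~\ref{lem:rplow} comes from the possibility that deleting an agent makes its optimal item disappear one round sooner. The next profile makes this happen for almost every relevant agent that arrives early.

\begin{lemma}\label{lem:rpup}
For unit-range valuations, $ar(RP)\le\rho_n-(1-o(1))/(\sqrt2\,n^{3/2})$.
\end{lemma}

\begin{proof}
Let $k=\sqrt{2n}+O(1)$ attain $\rho_n$. Put $\Delta=\lceil n^{1/3}\rceil$ and $\ell=\lceil\ln^2n\rceil$, and let $n$ be large.

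\smallskip\noindent\emph{The profile.}
There are $k$ valuable items: an item $z$ and two chains $X=(x_1,x_2,\dots)$ and $Y=(y_1,y_2,\dots)$, of lengths $\lceil(k-1)/2\rceil$ and $\lfloor(k-1)/2\rfloor$. Every agent ranks $z$ first, ranks each chain in index order, and ranks the other $n-k$ items last. So round $1$ removes $z$, and rounds $2,\dots,k$ remove the chain items, each chain in index order.

Each chain item has an \emph{owner}. The owner of $x_j$ has value $1$ for
\[
z,\ y_1,\dots,y_{j-\Delta},\ x_1,\dots,x_j,
\]
which it ranks in this order; no $y$ appears if $j\le\Delta$. It then ranks the rest of $Y$, followed by the rest of $X$. The owner of $y_j$ is symmetric. Both owners have \emph{index} $j$. The other $n-k+1$ agents have value $1$ for $z$. They are split as evenly as possible into \emph{type $X$}, ranking all of $X$ above $Y$, and \emph{type $Y$}, ranking all of $Y$ above $X$. All unspecified values are $0$. Giving each owner its item and $z$ to another agent is optimal, so $w^*=k$.

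For an owner $i$, let $L_i\le k$ be the round of the run without $i$ in which the last item of value $1$ to $i$ is taken. The owner gets value $1$ exactly when its position is at most $L_i$, which has probability $\EE[L_i]/n$. Every other agent gets value $1$ with probability $1/n$. The owners' numbers $\tau_i$ are $2,\dots,k$ in some order. Therefore
\[
W(RP)=k\rho_n+\frac{\EE[D]}n,\qquad\text{where}\quad D=\sum_{i\text{ owner}}(L_i-\tau_i).
\]
It suffices to show that $\EE[D]\le-1+o(1)$.

\smallskip\noindent\emph{Regular orders.}
Call an order \emph{regular} if its first $k+1$ positions satisfy the following conditions:
\begin{enumerate}
\item[(i)] they contain at most $\ell$ owners;
\item[(ii)] any $\ell$ consecutive ones contain agents of both types;
\item[(iii)] in every prefix, the numbers of agents of the two types differ by at most $\Delta/4$.
\end{enumerate}
Union bounds show that (i) fails with probability at most $(k(k+1)/n)^\ell/\ell!$, and that (ii) fails with probability at most $2(k+1)(2/3)^\ell$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe}, a sum of $t$ draws from a population in $[-1,1]$ deviates from its mean by $d$ or more with probability at most $2e^{-d^2/(2t)}$. So (iii) fails with probability $e^{-\Omega(n^{1/6})}$. Thus the order is regular with probability $1-n^{-\omega(1)}$.

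Fix a regular order, and consider the full run or a run without one owner. After round $1$, and until a chain is exhausted, agents of each type take from their own chain. So the numbers of items taken from $X$ and from $Y$ differ by at most $\Delta/4+\ell+1\le\Delta/2$. This bound persists after a chain is exhausted, because the other chain then catches up. Consequently, in each of these runs,
\begin{equation}\label{eq:time}
\text{an item of index $j$ is taken in a round between $2j-\Delta$ and $2j+\Delta$.}
\end{equation}
Also, $x_j$ is taken after $y_{j-\Delta}$, and $y_j$ after $x_{j-\Delta}$. So $L_i$ is the round in which $i$'s own item is taken in the run without $i$.

If the position of an owner $i$ exceeds $\tau_i$, then $L_i=\tau_i$. There are at most $\ell$ other owners. Let $i$ be one of them, say the owner of $x_j$. By Lemma~\ref{lem:rp}, the run without $i$ has taken at least $j-1$ items of $X$ after $\tau_i-1$ rounds. The next agent of type $X$ takes $x_j$ unless it is already gone. By (ii) and $L_i\le k$, we get $L_i\le\tau_i+\ell$. Hence $D\le\ell^2$ for every regular order.

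\smallskip\noindent\emph{Early owners.}
An owner of index $j$ is \emph{early} if its position is below $2j-3\Delta$, and \emph{late} if its position is above $2j+3\Delta$. The number $Z$ of early owners satisfies
\[
\EE[Z]=\frac{k^2}{2n}-O\Big(\frac{k\Delta}n\Big)=1-o(1).
\]
Call an order \emph{exceptional} if some owner comes first, or is neither early nor late, or is early and has index above $k/2-\Delta$. By a union bound, this has probability $O(k\Delta/n)=O(n^{-1/6})$.

Take a regular order that is not exceptional. By \eqref{eq:time}, in each of the runs considered, an early owner of $x_j$ finds $y_{j-\Delta}$ available, and a late owner of $x_j$ finds $x_1,\dots,x_j$ gone. In both cases it chooses as an agent of type $Y$ would. We may therefore count all owners of items in $X$ as type $Y$, and symmetrically all owners of items in $Y$ as type $X$.

Let $i$ be an early owner, say of $x_j$. Since $j\le k/2-\Delta$, the chain $Y$ is not exhausted when $x_j$ is taken, with or without $i$. So in both runs $x_j$ goes to the $j$th agent of type $X$ after the first position. Agent $i$ counts as type $Y$, is not first, and precedes that agent. Hence $L_i=\tau_i-1$. Late owners have $L_i=\tau_i$, so $D=-Z$.

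Combining the three kinds of orders gives
\[
\EE[D+Z]\le(\ell^2+\ell)\cdot O(n^{-1/6})+O(k^2)\cdot n^{-\omega(1)}=o(1),
\]
as required. \done
\end{proof}

\section{Unit-sum valuation functions}

The first three lemmas of this section complete the proof of Theorem~\ref{thm:main}.

\begin{lemma}
For unit-sum valuations, $ar(RM)\ge(2-O(\eps))/\sqrt n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:menu} with $c=2$. Every menu contains the uniform lottery, so we may take $b=1/n$. Part (a) gives $\sum_j(\lambda-a_j)^+\le1-7\eps$, which implies \eqref{eq:cond}. \done
\end{proof}

\begin{lemma}
For unit-sum valuations, $ar(RP)\ge(\sqrt2-o(1))/\sqrt n$.
\end{lemma}

\begin{proof}
An agent in position $t$ gets its $t$th choice or better. So agent $i$ has utility at least $1/n$, as well as at least $\alpha_iv_i$. For $\lambda>0$, the function $\psi(a)=\lambda/(na)+(\lambda-a)^+$ is convex and decreasing. By Lemmas~\ref{lem:acc} and~\ref{lem:rp} and Jensen's inequality,
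\begin{align*}
W(RP)-\lambda w^*&\ge1-\sum_i\psi(\alpha_i)\ge1-\sum_{t=1}^n\psi\Big(\frac t{n+1}\Big)\\
&\ge1-2\lambda(1+\ln n)-\frac{(n+1)\lambda^2}2 .
\end{align*}
For $\lambda=c/\sqrt n$ with any fixed $0<c<\sqrt2$, this is positive for large $n$. \done
\end{proof}

\begin{lemma}
For unit-sum valuations, every truthful $J$ has $ar(J)\le(2+o(1))/\sqrt n$. If $J$ is also ordinal, then $ar(J)\le(\sqrt2+o(1))/\sqrt n$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:upper} with $S=\{1,\dots,k\}$ and $f$ uniform on $S$. For the first claim, take $k=\lceil\sqrt n\rceil$ and $f_j=f$. The bound is $1/k+k/(n-k)$.

For the second claim, take $k=\lceil\sqrt{2n}\rceil$ and $f_j$ uniform on $\{1,\dots,j\}$. All these valuations are compatible with the ranking $1,\dots,n$. The bound is $1/k+(k+1)/(2(n-k))$. \done
\end{proof}

The last two lemmas prove Theorem~\ref{thm:ord}(b). The guarantee uses the fact that only an agent's first choice can have value above $1/2$. We have not optimized its constant.

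\begin{lemma}
For unit-sum valuations and large $n$, some ordinal mechanism $J$ has $ar(J)\ge1.42/\sqrt n$.
\end{lemma}

\begin{proof}
Number the items as in Lemma~\ref{lem:ps}, and let $K=\lfloor1.2\sqrt n\rfloor$. For $j\le K$, let $s_j$ be the number of agents whose first choice is $j$, and put
\[
z_j=\frac1{s_j+n^{1/4}},\qquad\sigma_j=\frac{s_j+n^{1/4}}{\sqrt n}.
\]
Give a share $z_j$ of each item $j\le K$ to every agent that ranks it first. Give a share $(1-n^{-1/4})/n$ of each item $j>K$ to every agent. All row and column sums are at most $1$, so a fixed rule can complete these shares to a doubly stochastic matrix. The mechanism $J$ uses this matrix with probability $0.05$, and PS otherwise. It is ordinal. We apply Lemma~\ref{lem:acc} to each agent $i$, with $\lambda=1.42/\sqrt n$ and the following numbers $b_i$ and $a_i$.

If $i$ has first choice $j\le K$, then $u_i(j)\ge\frac1K\sum_{l\le K}u_i(l)$. So its utility is at least
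\[
b_i=0.95/n+0.05\,(1-n^{-1/4})\min\{z_j/K,\,1/n\}.
\]
For the other agents take $b_i=0.95/n$. Since
\[
s_j\min\{z_j/K,\,1/n\}\ge\frac{\min\{5/6,\sigma_j\}}{\sqrt n}-n^{-3/4},
\]
we have
\begin{equation}\label{eq:b}
\sum_ib_i\ge0.95+\frac{0.05}{\sqrt n}\sum_{j\le K}\min\{5/6,\sigma_j\}-o(1).
\end{equation}

Now let $j=\mu_i$. Take $a_i=0.95j/n+0.05z_j$ if $j\le K$ and $j$ is the first choice of $i$, and $a_i=0.95j/n$ otherwise. By Lemma~\ref{lem:ps}, the utility of $i$ is at least $a_iv_i$. As $b_i\le1/n$, we have $\sum_ib_i\lambda/a_i=O(\lambda\ln n)=o(1)$.

Put $d_j=(\lambda-0.95j/n)^+$, so that $\sum_jd_j\le n\lambda^2/1.9<1.062$. The quantity $v_i(\lambda-a_i)^+$ is always at most $d_j$. For $j\le K$, it is at most $(d_j-0.05z_j)^+$ if $j$ is the first choice of $i$, and at most $d_j/2$ otherwise. Moreover, $d_j/2\ge0.14/\sqrt n$ for $j\le K$. Hence
\begin{equation}\label{eq:d}
\sum_iv_i(\lambda-a_i)^+\le1.062-\frac{0.05}{\sqrt n}\sum_{j\le K}\min\{1/\sigma_j,\,2.8\}.
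\end{equation}

For every $\sigma>0$ we have $\min\{5/6,\sigma\}+\min\{1/\sigma,2.8\}\ge2.8-\sigma$. Indeed, $1/\sigma+2\sigma\ge2\sqrt2>2.8$ and $1/\sigma+\sigma+5/6>2.8$. Also, $\sum_{j\le K}\sigma_j\le(1+o(1))\sqrt n$. Together with \eqref{eq:b} and \eqref{eq:d}, this gives
\[
W(J)-\lambda w^*\ge0.95-1.062+0.05\,(2.8\cdot1.2-1)-o(1)=0.006-o(1),
\]
uniformly over all profiles. \done
\end{proof}

\begin{lemma}
For unit-sum valuations, every ordinal $J$ has $ar(J)\le(\sqrt{7/2}+o(1))/\sqrt n$.
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt{n/14}\rceil$ and $s=\lfloor n/(6m)\rfloor$, with $n$ large enough that $s\ge2$. Form $m$ disjoint groups of items, each with three \emph{primary} and two \emph{secondary} items. For each of the six primary--secondary pairs in a group, create a \emph{class} of $s$ agents. They share a ranking that has the primary item first and the secondary item second. The remaining agents have arbitrary rankings. By Lemma~\ref{lem:anon}, all agents in a class $C$ get the same lottery $x^C$. Thus $\sum_Cx^C_j\le1/s$ for every item $j$.

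We now choose compatible valuations at random. For each primary item, pick one of its two classes uniformly, and give one member value $1$ for that item. For each secondary item, pick one of its three classes uniformly, and give a member not yet used value $1/2$ for each of its top two items. All other agents value every item at $1/n$. Then $w^*\ge3m+2m\cdot\frac12=4m$.

The agents with uniform valuations contribute at most $1$ to the welfare. In each group, the agents picked for primary items contribute at most $\frac12\cdot\frac3s$ in expectation. Those picked for secondary items contribute at most $\frac13\cdot\frac12\cdot\frac5s$. So for some choice of valuations the welfare is at most $1+7m/(3s)=2+o(1)$. Dividing by $4m$ proves the claim. \done
\end{proof}

\section{Extensions and special cases}

\subsection{Allowing ties}

Both theorems remain true when valuations may have ties. RM needs no change. For RP, PS and the other ordinal mechanisms, each agent's ties are broken into a strict ranking by a rule fixed in advance. The proofs of the guarantees use only that this ranking is compatible with the valuation. The upper bounds already hold on the injective profiles.

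\subsection{$[0,1]$ valuation functions}

The unit-range results also hold for the larger class of valuations with values in $[0,1]$ and maximum $1$, which was considered in \cite{FFZ}. Lemmas~\ref{lem:four}, \ref{lem:rho} and~\ref{lem:rplow} never use an item of value $0$ to prove a guarantee, and enlarging the class cannot improve a ratio.

\subsection{Small markets and open questions}

For $n=3$, Lemma~\ref{lem:rho} gives $\rho_3=2/3$, which agrees with the value found in \cite{FFZ}. We do not know the least $n$ at which random priority falls below $\rho_n$. Our guarantee for RM has relative error $O(n^{-1/6}\ln^{1/3}n)$, so it shows an advantage over random priority only in very large markets. Determining the second-order term of the best truthful ratio remains open, as does the leading constant for ordinal mechanisms with unit-sum valuations.

\end{document}
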